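# A Short Convergence Proof for the Dual Method of Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Pironneau and Polak that, in a space with two norms, the accumulation points of their dual method of centers satisfy the F. John condition. The proof rests on one estimate for a rejected step size. Their continuity hypothesis on the gradients can be read in either norm. With the stronger norm, we prove the theorem as stated. With the weaker norm, we prove it whenever the successors of the convergent subsequence are bounded in the stronger norm. This condition is automatic for their optimal control problem with boundary constraints, and a counterexample shows that it cannot be omitted in general.

## 1. Introduction.

A convergence proof for a method of centers has to deal with two possibilities: the search direction may vary abruptly, and the step size may tend to zero. Pironneau and Polak [6, Theorem 3.17] deal with both by establishing a uniform decrease in cost near every nonstationary point. They use an abstract algorithm model, the Kuhn-Tucker conditions, the upper semicontinuity of a set valued direction map, and Berge's maximum theorem.

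Later proofs for related methods are lighter, but still study the direction as a function of the point. This is so in Polak's book [7]. It is also so in the multicriteria argument of Fliege and Svaiter [4], written out in detail in [2, Lemma 9 and Theorem 10]. That argument proves the direction continuous, distinguishes cases according to the limit of the step sizes, and takes two successive limits in the step size test.

The proof below needs neither continuity of the direction nor a lower bound on the step size, and it constructs no direction at the limit point. We show that whenever a step is rejected, the residual of the F. John condition is smaller than the squared variation of a gradient along that step. This one lemma gives both the finiteness of the step size search and the convergence theorem. The only tools are the mean value theorem and the compactness of a simplex.

Examining the last rejected step of the Armijo rule [1] is a classical idea; see [3, Section 1.2]. The closest argument known to us is that of Kanzow and Mehlitz [5, Propositions 3.4 and 3.5] for proximal gradient methods in Euclidean space. They also combine vanishing increments with a bound by a difference of gradients, but use separate arguments to end the search, to locate the rejected point, and to compare it with the accepted one. Our contribution is to obtain such a bound directly for the dual optimality function. The quadratic term in inequality (3.9) of [6], which is discarded there, absorbs the error of linearization.

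The complete proof is in Section 3. Sections 4 and 5 serve only to settle the scope of the theorem, since one hypothesis in [6] has two readings and the unqualified statement is false under one of them. No result of [6] is assumed.

## 2. Optimality and the Two Norms.

We work in a real linear space $V$ carrying a norm $\|\cdot\|_1$ and a scalar product $\langle\cdot,\cdot\rangle_2$, whose norm satisfies $\|\cdot\|_2\le C\|\cdot\|_1$. We write $\mathcal B_1$ for $V$ with the first norm. Given $f^0,\dots,f^m:V\to\mathbb R$, the problem is

$$\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\}.\tag{2.1}$$

**2.2. Definition:** We write $z_i\rightsquigarrow z$ if $\|z_i-z\|_2\to0$ and $\sup_i\|z_i\|_1<\infty$. □

Convergence in $\mathcal B_1$ is a special case, so this notation covers both modes of convergence in [6, Theorem 3.17].

**2.3. Assumptions:** For $j=0,\dots,m$:

(i) $f^j$ is Fréchet differentiable on $\mathcal B_1$, with derivative $h\mapsto\langle\nabla f^j(z),h\rangle_2$, where $\nabla f^j:\mathcal B_1\to\mathcal B_1$ is continuous.

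(ii) If $z_i\rightsquigarrow z$, then $f^j(z_i)\to f^j(z)$ and $\|\nabla f^j(z_i)-\nabla f^j(z)\|_2\to0$. □

**2.4. Remark:** These are Assumptions 2.3 of [6], except that [6] does not name the norm in which the gradients converge in (ii). We have taken the weaker reading. If they converge in $\|\cdot\|_1$, we say that (ii) holds in the *strong form*. We shall not need the completeness of $\mathcal B_1$ or a strictly feasible point, both of which are assumed in [6].

We correct two evident misprints. Properties (a) and (b) in (2.3)(iii) of [6] concern $\nabla f^j$, and the sum in its (2.12) begins at $j=0$. □

**2.5. Definition:** Let $\Omega$ be the feasible set of (2.1), and let $\Sigma=\{\mu\in\mathbb R^{m+1}\mid\mu\ge0,\ \sum_{j=0}^m\mu^j=1\}$. We call $\mu\in\Sigma$ a *multiplier* for $z\in\Omega$ if the F. John condition holds:

$$\sum_{j=0}^m\mu^j\nabla f^j(z)=0,\qquad \mu^jf^j(z)=0,\quad j=1,\dots,m.$$

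The set of points of $\Omega$ which have a multiplier is denoted by $\Delta$. □

Put $a^0(z)=0$ and $a^j(z)=f^j(z)$ for $j\ge1$, and let

$$q(z,\mu)=\sum_{j=0}^m\mu^ja^j(z)-\frac12\Big\|\sum_{j=0}^m\mu^j\nabla f^j(z)\Big\|_2^2.\tag{2.6}$$

On $\Omega\times\Sigma$ no term of (2.6) is positive. Hence $\mu$ is a multiplier for $z$ exactly when $q(z,\mu)=0$.

## 3. Convergence of the Dual Method of Centers.

The following is Algorithm 3.2 of [6], in the present notation.

**3.1. Algorithm** (Data: $z_0\in\Omega$ and $\beta\in(0,1)$). For $i=0,1,2,\dots$:

*Step 1:* Choose any maximizer $\mu_i$ of $q(z_i,\cdot)$ on $\Sigma$, and put

$$\phi_i=q(z_i,\mu_i),\qquad h_i=-\sum_{j=0}^m\mu_i^j\nabla f^j(z_i).\tag{3.2}$$

*Step 2:* Stop if $\phi_i=0$.

*Step 3:* Let $\lambda_i$ be the first $\lambda$ among $1,\beta,\beta^2,\dots$ which passes the test

$$\theta_i(\lambda)\le\tfrac12\lambda\phi_i,\tag{3.3}$$

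where

$$\theta_i(\lambda)=\max\{f^0(z_i+\lambda h_i)-f^0(z_i);\ f^j(z_i+\lambda h_i),\ j=1,\dots,m\}.\tag{3.4}$$

*Step 4:* Put $z_{i+1}=z_i+\lambda_ih_i$. □

**3.5. Lemma:** Suppose that (2.3)(i) holds, that $z_i\in\Omega$, and that $\lambda\in(0,1]$ fails the test (3.3). Then, for some $j$ and some $y$ on the segment $[z_i,z_i+\lambda h_i]$,

$$|\phi_i|<\|\nabla f^j(y)-\nabla f^j(z_i)\|_2^2.\tag{3.6}$$

**Proof:** The partial derivatives of $q(z_i,\cdot)$ at $\mu_i$ are $c^j=a^j(z_i)+\langle\nabla f^j(z_i),h_i\rangle_2$. Moving from $\mu_i$ toward a vertex of $\Sigma$ cannot increase $q$. Thus, for every $j$,

$$c^j\le\sum_{k=0}^m\mu_i^kc^k=\phi_i-\tfrac12\|h_i\|_2^2.\tag{3.7}$$

Let $j$ attain the maximum in (3.4). By the mean value theorem, $\theta_i(\lambda)=a^j(z_i)+\lambda\langle\nabla f^j(y),h_i\rangle_2$ for some $y$ on the segment. Put $g=\nabla f^j(y)-\nabla f^j(z_i)$. Since the test fails and $a^j(z_i)\le\lambda a^j(z_i)$,

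$$\tfrac12\phi_i<\frac{\theta_i(\lambda)}{\lambda}\le c^j+\langle g,h_i\rangle_2\le\phi_i+\langle g,h_i\rangle_2-\tfrac12\|h_i\|_2^2\le\phi_i+\tfrac12\|g\|_2^2.$$

As $\phi_i\le0$, this is (3.6). □

**3.8. Theorem:** Under Assumptions (2.3), Algorithm (3.1) is well defined and remains in $\Omega$. If it stops, its last point is in $\Delta$. Suppose that it does not stop, that $z_i\rightsquigarrow z^*$ along an infinite index set $K$, and that any one of the following holds:

(a) (2.3)(ii) holds in the strong form;

(b) $\|z_i-z^*\|_1\to0$ along $K$;

(c) the gradients $\nabla f^j(z_i)$, $i\in K$, $j=0,\dots,m$, are bounded in $\mathcal B_1$;

(d) the successors $z_{i+1}$, $i\in K$, are bounded in $\mathcal B_1$.

Then $z^*\in\Delta$, and every accumulation point of $\{\mu_i\}_{i\in K}$ is a multiplier for $z^*$.

**Proof:** Let $z_i\in\Omega$. If $\phi_i=0$, then $\mu_i$ is a multiplier for $z_i$. If $\phi_i<0$, then all small $\lambda$ pass the test, because the right side of (3.6) tends to zero with $\lambda$. The test then gives $z_{i+1}\in\Omega$.

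Now let the sequence be infinite. Each of (a) and (b) implies (c), and (c) implies (d) by (3.2). So we assume (d). By (3.3) and (2.6),

$$d_i:=f^0(z_i)-f^0(z_{i+1})\ge\tfrac12\lambda_i|\phi_i|\ge\tfrac14\lambda_i\|h_i\|_2^2\ge\tfrac14\|z_{i+1}-z_i\|_2^2.\tag{3.9}$$

The costs decrease and converge along $K$, so $d_i\to0$.

If $\lambda_i=1$, then $|\phi_i|\le2d_i$. Otherwise $\lambda_i/\beta$ failed the test, and Lemma (3.5) applies. In either case there is a point $y_i$ on the segment $[z_i,\ z_i+(z_{i+1}-z_i)/\beta]$ such that

$$|q(z_i,\mu_i)|\le2d_i+\max_j\|\nabla f^j(y_i)-\nabla f^j(z_i)\|_2^2.\tag{3.10}$$

By (3.9) and (d), $y_i\rightsquigarrow z^*$ along $K$. Hence, by (2.3)(ii), the right side of (3.10) tends to zero along $K$. The same assumption now gives $z^*\in\Omega$ and $q(z^*,\mu^*)=0$ for every accumulation point $\mu^*$ of $\{\mu_i\}_{i\in K}$. Such a point exists because $\Sigma$ is compact. □

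**3.11. Remark:** Under the strong reading, case (a) is the whole of Theorem 3.17 of [6]. Under the weak reading, case (b) is its assertion about $\|\cdot\|_1$ limits, while its assertion about $\|\cdot\|_2$ limits needs a qualification, as Section 5 shows.

The proof in [6] uses such a qualification tacitly. It applies the continuity of the $f^j$ at the trial points, and its Theorem A1 treats the directions as lying in a bounded subset of $\mathcal B_1$. Bounded directions imply (d). Condition (d) also holds whenever the whole sequence is bounded in $\mathcal B_1$. □

## 4. An Application to Optimal Control.

We next show that (c) is automatic for the control problem in Section 4 of [6]. Let $V=\mathbb R^n\times L_\infty^s[t_0,t_f]$, and for $z=(\xi,u)$ let

$$\|z\|_1^2=|\xi|^2+\|u\|_{L_\infty}^2,\qquad\|z\|_2^2=|\xi|^2+\|u\|_{L_2}^2.$$

The state $x$ is determined by

$$\dot x=F(x,u,t),\qquad x(t_0)=\xi.\tag{4.1}$$

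The cost, the initial constraints and the terminal constraints are all of the form

$$f(z)=\gamma(\xi,x(t_f))+\int_{t_0}^{t_f}L(x(t),u(t),t)\,dt.\tag{4.2}$$

**4.3. Assumptions:**

(i) Each $z\in V$ determines exactly one solution of (4.1) on $[t_0,t_f]$.

(ii) $\gamma$ is continuously differentiable.

(iii) $F$, $L$ and their partial derivatives in $x$ and $u$ are continuous in $(x,u)$ and piecewise continuous in $t$. We use this in the usual sense: they extend to jointly continuous functions on each closed interval of a finite partition of $[t_0,t_f]$. □

**4.4. Lemma:** Under (4.3), the function (4.2) satisfies (2.3), and $z_i\rightsquigarrow z$ implies $\nabla f(z_i)\rightsquigarrow\nabla f(z)$.

**Proof:** Fix $z$ and $M>\|z\|_1$. Let $z'=(\xi',u')$ have state $x'$ and satisfy $\|z'\|_1\le M$. Since $F$ is Lipschitz in $(x,u)$ on bounded sets, Gronwall's inequality gives a constant $c$, independent of $z'$, such that

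$$|x'(t)-x(t)|\le c\|z'-z\|_2\tag{4.5}$$

up to the first time at which the left side reaches 1. For small $\|z'-z\|_2$ there is therefore no such time, and (4.5) holds throughout.

Let $p$ solve the linear equation

$$-\dot p=F_x^Tp+L_x^T,\qquad p(t_f)=\gamma_x^T,\tag{4.6}$$

with the derivatives evaluated along $(x,u)$. Put $H(x,u,t)=L(x,u,t)+p(t)^TF(x,u,t)$ and $\delta x=x'-x$. Integration by parts gives

$$\begin{aligned}f(z')-f(z)={}&\gamma(\xi',x'(t_f))-\gamma(\xi,x(t_f))-\big[p^T\delta x\big]_{t_0}^{t_f}\\&+\int_{t_0}^{t_f}\big[H(x',u',t)-H(x,u,t)-H_x(x,u,t)\,\delta x\big]\,dt.\end{aligned}$$

By (4.5) and the uniform continuity of the derivatives on bounded sets, this equals $\langle\nabla f(z),z'-z\rangle_2+o(\|z'-z\|_1)$, with the classical gradient

$$\nabla f(z)=\big(\gamma_\xi^T+p(t_0),\ F_u^Tp+L_u^T\big).\tag{4.7}$$

Now let $z_i\rightsquigarrow z$. The states converge uniformly by (4.5), and the controls are uniformly bounded and converge in measure. Hence $L,L_x,L_u,F_x,F_u$, evaluated along $(x_i,u_i)$, are uniformly bounded and converge in $L_2$. Gronwall's inequality for (4.6) gives $p_i\to p$ uniformly. Thus $f(z_i)\to f(z)$ and $\nabla f(z_i)\rightsquigarrow\nabla f(z)$.

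If $\|z_i-z\|_1\to0$, the same functions converge in $L_\infty$. So $\nabla f:\mathcal B_1\to\mathcal B_1$ is continuous. □

Case (c) of Theorem (3.8) now yields the control result with no added hypothesis.

**4.8. Proposition:** Suppose that every $f^j$ has the form (4.2) and that (4.3) holds. If Algorithm (3.1) stops, it stops in $\Delta$. Otherwise, every $\|\cdot\|_2$ limit of a $\|\cdot\|_1$ bounded subsequence of its iterates is in $\Delta$. □

The weak reading is needed here. For $L=\frac12|u|^2$ and $\gamma=0$ we have $\nabla f(\xi,u)=(0,u)$, and the strong form of (2.3)(ii) fails.

## 5. A Counterexample with Unbounded Successors.

Finally, we show that (2.3) alone is not sufficient, even together with the remaining hypotheses of [6].

**5.1. Proposition:** There is a problem satisfying (2.3), with $\mathcal B_1$ complete and every point strictly feasible, for which Algorithm (3.1) generates a subsequence $z_i\rightsquigarrow z^*$ with $z^*\in\Omega\setminus\Delta$.

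**Proof:** Let $w_n=1$ for even $n$ and $w_n=n$ for odd $n$. Let $V$ consist of the real sequences $z=(x,t_0,t_1,\dots)$ with $w_nt_n\to0$, and put

$$\|z\|_1=\max\{|x|,\ \sup_nw_n|t_n|\},\qquad\langle z,z'\rangle_2=xx'+\sum_{n\ge0}16^{-n}t_nt_n'.$$

Then $\mathcal B_1$ is isometric to the Banach space $c_0$, and $\|\cdot\|_2\le2\|\cdot\|_1$. Let $e$ and $e_n$ be the coordinate vectors for $x$ and $t_n$, and define

$$z_n=2^{1-n}e+e_n,\qquad v_n=2^n(e_n-e_{n+1}),$$

$$\ell_n(z)=\langle v_n,z-z_n\rangle_2=8^{-n}\big(t_n-1-t_{n+1}/16\big).$$

Note that $z_{n+1}=z_n-2^{-n}(e+v_n)$ and $\|v_n\|_2^2=\frac{17}{16}4^{-n}$.

Choose a smooth function $\chi$ which equals 1 near 1 and vanishes outside $[\frac12,\frac32]$. Choose a smooth function $\psi$ which vanishes on $[-\frac12,\frac32]$ and equals 1 outside $(-1,2)$. Take $m=1$, $\beta=\frac12$, $f^1\equiv-3$, and

$$f^0(z)=x+\sum_{n\ge0}\chi(t_n)\ell_n(z)+\sum_{n\text{ odd}}\psi(t_n).\tag{5.2}$$

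We first verify (2.3). Since $t_n\to0$, every point has a neighborhood in $\mathcal B_1$ on which all but finitely many terms of (5.2) vanish. This gives (2.3)(i), with

$$\nabla f^0(z)=e+\sum_{n\ge0}\big[\chi(t_n)v_n+16^n\chi'(t_n)\ell_n(z)e_n\big]+\sum_{n\text{ odd}}16^n\psi'(t_n)e_n.\tag{5.3}$$

On the ball $\|z\|_1\le M$, the terms involving $\psi$ vanish for $n\ge2M$. On the same ball $\ell_n=O(8^{-n})$ uniformly. Since $\|e_n\|_2=4^{-n}$, the bracket in (5.3) is uniformly $O(2^{-n})$ in $\|\cdot\|_2$. Thus (5.2) and (5.3) are uniformly convergent series of $\|\cdot\|_2$ continuous terms on the ball, which gives (2.3)(ii).

Next we show that the algorithm moves from $z_n$ to $z_{n+1}$. We have

$$f^0(z_n)=2^{1-n},\qquad\nabla f^0(z_n)=e+v_n,\qquad s_n:=\|e+v_n\|_2^2\in(1,3).$$

Hence $q(z_n,\mu)=-3(1-\mu^0)-\frac12(\mu^0)^2s_n$ is strictly increasing in $\mu^0\in[0,1]$. It follows that $h_n=-(e+v_n)$ and $\phi_n=-s_n/2$, and the test reads $\theta_n(\lambda)\le-\lambda s_n/4$.

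Let $\lambda=2^{-k}$ with $0\le k<n$, and put $r=2^{n-k}\ge2$. The trial point has $t_n=1-r\le-1$ and $t_{n+1}=r\ge2$, and its other $t$ coordinates are zero. All terms of (5.2) involving $\chi$ vanish there. Exactly one of $n$ and $n+1$ is odd, so the last sum equals 1. Therefore $\theta_n(\lambda)=1-\lambda\ge0$, and $\lambda$ is rejected.

For $\lambda=2^{-n}$ the trial point is $z_{n+1}$ and $\theta_n(\lambda)=-\lambda$, so this step is accepted.

Started at $z_0$, the algorithm thus generates $\{z_n\}$. Since $\|z_n\|_2\to0$, and $\|z_n\|_1\le2$ for even $n$, we have $z_n\rightsquigarrow0$ along the even indices. But the constraint is inactive at $0$ and $\nabla f^0(0)=e\ne0$. Hence $0\notin\Delta$. □

## Conclusion.

The convergence of the dual method of centers comes down to (3.10), which bounds the residual of the F. John condition by a decrease in cost and a variation of the gradients. The stronger norm enters only to keep the last rejected step in a set on which the gradients are continuous. This is automatic under the strong reading of the hypotheses of [6] and in the control problem with boundary constraints, and it can fail otherwise. We have not considered the modified algorithm for instantaneous control constraints in Section 5 of [6].
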